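# How Many Variables Must Survive Screening in Cost-Constrained Regression?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When predictors have to be paid for, the best affordable regression model may rely on variables that are absent from the true model, and ordinary screening can discard it. We determine exactly what screening can achieve. Suppose that at most $k$ variables can be afforded, that the covariance matrix has condition number at most $\kappa$, and that a list of $N$ variables is chosen without reference to prices. If $k^d\ll N\ll k^{d+1}$, the worst-case fraction of signal variance lost by the best list converges to
$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2d}.$$
A simple scoring rule attains this limit for all prices at once, in every dimension, and without assumptions on sparsity or signal strength. It yields a global approximation scheme that never exceeds the budget. We also show that knowing the prices does not remove the barrier. Even with equal costs, a polynomial-time screening rule that loses at most $\varepsilon$ must keep $k^{\Omega(\log(1/\varepsilon))}$ variables, unless P = NP.

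**KEYWORDS:** Best subset selection; Budget constraint; Chebyshev polynomial; Condition number; Variable screening

## 1. Introduction

A clinical prediction rule is useful only if its measurements can be paid for. When an informative assay is too expensive, a cheaper correlated one may replace it. A third assay may then be worth buying because it cancels the noise in the second, although it is uncorrelated with the outcome. A fourth may cancel the noise in the third. An investigator who must shorten a large catalogue of biomarkers needs to know how far such chains have to be followed.

Yu, Fu, and Liu (2022) formulated the search for the best affordable linear model in high dimensions. They considered screening the variables first and searching among the survivors, and rejected this plan because the best affordable model can be disjoint from the true one. Their algorithm works with all variables and reaches a stationary point, which is globally optimal under additional conditions. Hyun and Wang (in press) developed a faster algorithm with nonasymptotic error bounds. These papers leave open whether any short list of variables is guaranteed to contain a nearly optimal affordable model.

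Sure screening (Fan and Lv 2008) aims to retain the true support. So do its refinements that exploit the correlation graph (Jin, Zhang, and Zhang 2014; Ke, Jin, and Fan 2014; He et al. 2019). Safe screening (Atamtürk and Gómez 2020) preserves the optimum of one given subset selection problem, and the number of survivors depends on the strength of a relaxation. Greedy selection recovers a fraction of the optimal $R^2$ that depends on the eigenvalues (Das and Kempe 2011; see Hu et al. 2016 for costs). Sparse regression is also hard to approximate in general (Foster, Karloff, and Thaler 2015; Lin, Mirrokni, and Woodruff 2026). None of these results determines the trade-off between the length of a list and the quality of the affordable models in it.

This article determines that trade-off. The optimal loss is a staircase in the length of the list: each further factor of $k$ multiplies it by $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$, and lengths between consecutive powers of $k$ bring no improvement. The dimension plays no role. A similar lower bound holds for all polynomial-time rules that know the prices, already for ordinary best subset selection. To our knowledge, both results are new. The list is similar in spirit to an approximate kernel in parameterized complexity (Lokshtanov et al. 2017).

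Several classical ideas enter the proofs. Chebyshev approximation was used to show decay in matrix inverses by Demko, Moss, and Smith (1984). Along each branch, our worst-case design resembles the tridiagonal quadratic that limits first-order methods (Nesterov 2004). The hardness proof prunes a self-reduction tree in the manner of Selman (1979). The main new ingredients are a score that controls all submodels simultaneously, and a design in which the choice of a subset steers the signal into one of order $k$ branches without raising the condition number.

Section 2 defines the screening problem. Section 3 presents the rule, and Section 4 treats other losses and grouped costs. The main results are in Section 5 and are illustrated in Section 6. Section 7 concludes, and the proofs follow it.

## 2. Screening for Cost-Constrained Regression

Write $[p]=\{1,\dots,p\}$ and $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For $S\subseteq[p]$, let $\mathbb R^S$ be the space of vectors in $\mathbb R^p$ supported on $S$, and let $P_S$ be the orthogonal projection onto it. Absolute values of vectors, and inequalities between them, are entrywise.

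### 2.1. The Screening Problem

Let $y=x^T\beta^0+\xi$. Here $x\in\mathbb R^p$ has mean zero and covariance $\Sigma$, and the error $\xi$ is independent of $x$ with mean zero and variance $\sigma^2$. Assume that $\Sigma$ has condition number at most $\kappa$, where $\kappa>1$. Put
$$\theta=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi=\log(1/q),$$
so that $\cosh\chi=1/\theta$ and $1/(1-\theta)\le\kappa$. After multiplying $x$ and $y$ by scalars, we may assume
$$(1-\theta)I\preceq\Sigma\preceq(1+\theta)I,\qquad \|\beta^0\|_\Sigma=1. \tag{1}$$

Let $b=\Sigma\beta^0$. The fraction of the signal variance explained by the variables in $S$ is
$$G(S)=\max_{\beta\in\mathbb R^S}\{2\langle b,\beta\rangle-\|\beta\|_\Sigma^2\}. \tag{2}$$
The maximizer $\beta^S$ has prediction error $\sigma^2+1-G(S)$. For any $\beta\in\mathbb R^S$, the objective in (2) equals $G(S)-\|\beta-\beta^S\|_\Sigma^2$.

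A *price system* consists of costs $c_1,\dots,c_p\ge0$ and a budget $C\ge0$. A set $S$ is *affordable* if $\sum_{j\in S}c_j\le C$. The system has *order $k$* if every affordable set has at most $k$ elements. The target $\beta^*$ of cost-constrained regression is $\beta^S$ for an affordable $S$ that maximizes $G$.

Restricting the search to a list $L\subseteq[p]$ raises the prediction error by
$$\mathrm{Loss}(L;c,C)=\max_{S\text{ affordable}}G(S)-\max_{S\subseteq L,\ S\text{ affordable}}G(S).$$
The best guarantee available to lists of length $N$ is
$$\mathcal E_\kappa(k,N)=\sup_{p,\Sigma,\beta^0}\ \min_{|L|\le N}\ \sup_{(c,C)\text{ of order }k}\mathrm{Loss}(L;c,C),$$
where the outer supremum is subject to (1). The list may depend on $(\Sigma,\beta^0)$ in any way. As with screening by the LASSO or by marginal correlation, it does not depend on the prices. Theorem 4 covers rules that do.

### 2.2. Why the Usual Lists Fail

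**Toy example.** Take two standardized predictors with correlation $\theta$. If $\beta^0=(1,0)^T$ and only $x_2$ is affordable, then keeping the true support loses $\theta^2$. If instead $b_2=0$ and the pair is affordable, then $G(\{1\})=1-\theta^2$. Keeping every variable that is correlated with $y$ again loses $\theta^2$.

## 3. Motivation and Methodology

### 3.1. Orthogonal Design Case

If $\Sigma=I$, then $|\beta^S|\le|\beta^0|$ for every $S$. A single vector of norm one therefore dominates all submodels. Outside its $N$ largest entries, every squared entry is at most $1/N$. Keeping those $N$ variables costs any model of size $k$ at most $k/N$.

### 3.2. General Case

For correlated predictors, we look for a vector of controlled norm that dominates an approximation to every $\beta^S$. Let $W=(I-\Sigma)/\theta$, so that $\|W\|\le1$. Within a model of size $k$, a variable interacts with at most $k$ variables. This suggests the following rule.

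**Envelope Screening** (inputs $\Sigma,b$ and positive integers $k,d,N$)

**Step 1:** Compute $\beta^0=\Sigma^{-1}b$ and $m^{(1)}=|\beta^0|+|W\beta^0|$.

**Step 2:** For $t=1,\dots,d-1$ and each $j$, set
$$m_j^{(t+1)}=m_j^{(1)}+\max_{|U|\le k}\sum_{i\in U}|W_{ji}|\,m_i^{(t)}.$$

**Step 3:** Return the list $L$ of the $N$ variables with the largest scores $m_j^{(d)}$, or all variables if $p\le N$.

The maximum in Step 2 is the sum of the $k$ largest terms, so the rule takes $O(p^3+dp^2)$ operations. Since $b=\beta^0-\theta W\beta^0$, the first score dominates both $|\beta^0|$ and $|b|$. It thus handles both parts of the toy example.

Given training data $(Y,\mathbf X)$ of size $n$, we apply the rule to the pair $(\tilde\Sigma,\tilde b)$ that is nearest to $(\mathbf X^T\mathbf X/n,\mathbf X^TY/n)$ in the entrywise maximum norm, subject to
$$(1-\theta)I\preceq\tilde\Sigma\preceq(1+\theta)I,\qquad \tilde\Sigma\succeq\tilde b\tilde b^T. \tag{3}$$
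Finding this pair is a semidefinite program. Once the prices are known, we let $\hat\beta$ maximize $2\langle\tilde b,\beta\rangle-\beta^T\tilde\Sigma\beta$ over vectors whose support is an affordable subset of $L$.

## 4. Extensions

### 4.1. Convex Losses

With Gaussian predictors, the same list serves for logistic regression and other single-index models. The reason is a conditioning argument familiar from Li and Duan (1989).

**Proposition 1.** Suppose that $x\sim N(0,\Sigma)$, that (1) holds, and that the conditional law of $y$ given $x$ depends only on $x^T\beta^0$. Let $\psi(y,f)\ge0$ be convex in $f$. Then there is a nonincreasing function $\Psi$ such that, for every $S$,
$$\inf_{\beta\in\mathbb R^S}\mathrm E\,\psi(y,x^T\beta)=\Psi(G(S)).$$

If the best affordable risk is $\Psi(G^*)$, a list with loss $\varepsilon\le G^*$ therefore contains an affordable set with risk at most $\Psi(G^*-\varepsilon)$.

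### 4.2. Groups of Variables

Theorem 1 below compares each set $S$ with its own subset $S\cap L$. It therefore applies whenever subsets of affordable sets are affordable. Examples include laboratory panels, overlapping panels, and separate budgets for money and time. In each case, $k$ is the largest number of variables in an affordable set.

## 5. Theoretical Properties

We begin with the guarantee for envelope screening.

**Theorem 1.** Under (1), the list returned by envelope screening satisfies, for every $S$ with $|S|\le k$,
$$G(S)-G(S\cap L)\le B:=\left(q^d+4d\,3^d\kappa^4\sqrt{k^d/N}\right)^2.$$
In particular, $\mathrm{Loss}(L;c,C)\le B$ for every price system of order $k$.

The bound is free of $p$, so a search within the list gives a global approximation scheme.

**Corollary 1.** For $0<\varepsilon<1$, take
$$d=\left\lceil\frac{\log(4/\varepsilon)}{2\chi}\right\rceil,\qquad N=\left\lceil\frac{64d^2\kappa^8(9k)^d}{\varepsilon}\right\rceil.$$
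For any price system of order $k$, envelope screening followed by at most $(N+1)^k$ least-squares fits finds an affordable model whose prediction error is within $\varepsilon$ of that of $\beta^*$.

The next result shows that the term $q^{2d}$ persists until the list grows by another factor of order $k$. This holds even for sparse true models and a bounded ratio of prices.

**Theorem 2.** Fix $\kappa>1$, $d\ge1$ and $\eta>0$. There are constants $a>0$ and $\Lambda\ge1$ with the following property. For every sufficiently large $k$, there are a correlation matrix $\Sigma$ and a $k$-sparse $\beta^0$ satisfying (1), such that every list with $|L|\le ak^{d+1}$ has
$$\mathrm{Loss}(L;c,C)\ge q^{2d}-\eta$$
for some price system of order $k$ with all $c_j\in\{1,\Lambda\}$.

Together, the two bounds give the main result.

**Theorem 3.** Fix $\kappa>1$ and an integer $d\ge1$. If $N_k/k^d\to\infty$ and $N_k/k^{d+1}\to0$, then
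$$\lim_{k\to\infty}\mathcal E_\kappa(k,N_k)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2d}.$$
For fixed $\varepsilon\in(q^{2d},q^{2d-2})$, the least $N$ with $\mathcal E_\kappa(k,N)\le\varepsilon$ is of exact order $k^d$.

A rule that knows the prices and has unlimited time can simply return the optimal support. An efficient rule cannot come close to this. Let $s_\kappa\in(0,1)$ be the unique solution of
$$\frac{4(1+s)}{(1-s)^3}=\frac{(\kappa+1)^2}{\kappa}. \tag{4}$$

**Theorem 4.** Fix $\kappa>1$ and $0<s<s_\kappa$. There is $\delta>0$, and for each $d\ge1$ there is $a_d>0$, such that no polynomial-time algorithm performs the following task for all sufficiently large $k$, unless P = NP.

*Given $k$, a rational $\Sigma$ with condition number at most $\kappa$, and a rational $\beta^0\ne0$, return a list of at most $a_dk^{d+1}$ variables that loses at most a fraction $\delta s^d$ of the signal variance when all costs are one and $C=k$.*

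As $\varepsilon\to0$, the best exponent of $k$ attainable in polynomial time with known prices thus lies between
$$(1-o(1))\frac{\log(1/\varepsilon)}{\log(1/s_\kappa)}\quad\text{and}\quad(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/q^2)}. \tag{5}$$
It is of order $\log(1/\varepsilon)$ for every fixed $\kappa>1$. Moreover, (4) gives $s_\kappa/q^2\to1$ as $\kappa\to1$.

Finally, the upper bound carries over to training samples with $n\ll p$.

**Theorem 5.** Assume (1), allowing $\|\beta^0\|_\Sigma\le1$. Suppose that $y$ and each $x_j$ have sub-Gaussian norm at most $\sigma_0$, and that the $n$ observations are iid. Let $0<\eta<1$ and $n\ge\log(2p/\eta)$. With probability at least $1-\eta$, simultaneously for all price systems of order $k$,
$$\|\hat\beta-\beta^0\|_\Sigma^2-\|\beta^*-\beta^0\|_\Sigma^2\le B+A\sigma_0^2\kappa k\sqrt{\frac{\log(2p/\eta)}n},$$
where $A$ is an absolute constant.

## 6. Illustration

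Yu, Fu, and Liu (2022) use the covariance $\Sigma_{ij}=0.5^{|i-j|}$ in three of their examples. Its condition number is below 9. For the class of all designs with $\kappa=9$, we have $\theta=0.8$ and $q=1/2$. Either list from Section 2.2 can lose 64% of the signal variance. Theorem 3 gives the following limits for optimal lists.

| Length of the list | Worst-case loss |
|---|---|
| $k\ll N\ll k^2$ | $1/4$ |
| $k^2\ll N\ll k^3$ | $1/16$ |
| $k^3\ll N\ll k^4$ | $1/64$ |

Here $s_9\approx0.236$, compared with $q^2=0.25$. By (5), knowing the prices lowers the exponent for an efficient rule by at most about 4% as $\varepsilon\to0$, unless P = NP.

## 7. Conclusion

Screening followed by search is a valid strategy for cost-constrained regression, provided that the list follows chains of correlated substitutes. Each further link multiplies the necessary length by order $k$ and the worst-case loss by exactly $q^2$.

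The results have limits. The constants in Theorem 1 are large, and we have not optimized them. A bounded condition number excludes strong common factors. We do not claim that the sample size of order $k^2\log p$ in Theorem 5 is necessary. With known prices and large $\kappa$, the coefficient of $\log(1/\varepsilon)$ in (5) lies between orders $\kappa^{1/3}$ and $\kappa^{1/2}$, and its exact order remains open.

## Supplementary Materials: Proofs

### S1. Proof of Theorem 1 and Corollary 1

**Lemma 1.** If $|S|\le k$, there is $\bar\beta\in\mathbb R^S$ with
$$\|\bar\beta-\beta^S\|_\Sigma\le q^d,\qquad |\bar\beta|\le4\cdot3^{d-1}\kappa^3m^{(d)}.$$

*Proof.* The scores $m^{(t)}$ are nondecreasing in $t$, by induction. Put $g=G(S)$ and $e=\beta^0-P_S\beta^0$. If $g=0$, take $\bar\beta=0$. If $e=0$, take $\bar\beta=\beta^0$. Otherwise $0<g<1$, and $P_Sb$ and $e$ are nonzero orthogonal vectors. Let $V$ be their span.

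Let $E=\mathbb R^S\oplus\mathrm{span}(e)$, which contains $V$ and $\beta^0$. Let $\bar W$ be the compression of $W$ to $E$, and put $M=I-\theta\bar W$. Then $\|\bar W\|\le1$, and $u^TMu=\|u\|_\Sigma^2$ for $u\in E$. Set $w=\beta^S-g\beta^0$. Since $\|\beta^S\|_\Sigma^2=\langle b,\beta^S\rangle=g$, we have $\|w\|_\Sigma^2=g(1-g)$.

*Approximation.* Let $T_d$ be the Chebyshev polynomial of degree $d$, and let
$$\tau=\frac1{T_d(1/\theta)}=\frac1{\cosh(d\chi)}\le\theta.$$
Then
$$Q(\lambda)=\frac{1-\tau T_d(\lambda)}{1-\theta\lambda}=\sum_{t=0}^{d-1}Q_t\lambda^t$$
is a polynomial, and $|(1-\theta\lambda)Q(\lambda)-1|\le\tau$ on $[-1,1]$. The operator $\mathbf Q=Q(\bar W)$ on $E$ therefore satisfies
$$\mathbf Q\succeq I/\kappa,\qquad \mathbf QM\mathbf Q\preceq2\mathbf Q-(1-\tau^2)M^{-1}.$$
By positive definiteness, there is $z\in V$ such that $h=\mathbf Qz-w$ is orthogonal to $V$. Then $z^T\mathbf Qz=z^Tw$. This gives $\|z\|\le\kappa\|w\|$ and
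$$\|w+h\|_\Sigma^2\le2z^Tw-(1-\tau^2)z^TM^{-1}z\le\frac{\|w\|_\Sigma^2}{1-\tau^2}. \tag{6}$$

Since $h\in E$ and $h\perp e$, we have $h\in\mathbb R^S$. Since $h\perp P_Sb$, the normal equations give
$$h^T\Sigma\beta^S=h^T\Sigma\beta^0=\langle h,b\rangle=0.$$
Hence $h^T\Sigma w=0$, and (6) yields $\|h\|_\Sigma^2\le g(1-g)/\sinh^2(d\chi)$. Define
$$\bar\beta=\frac{g}{g+\|h\|_\Sigma^2}(\beta^S+h).$$
Write $\mathrm{ch}=\cosh(d\chi)$, $\mathrm{sh}=\sinh(d\chi)$ and $r=\mathrm{ch}^2-g>0$. By the arithmetic–geometric mean inequality,
$$\|\bar\beta-\beta^S\|_\Sigma^2=\frac{g\|h\|_\Sigma^2}{g+\|h\|_\Sigma^2}\le\frac{g(1-g)}r=\mathrm{ch}^2+\mathrm{sh}^2-r-\frac{\mathrm{ch}^2\,\mathrm{sh}^2}r\le(\mathrm{ch}-\mathrm{sh})^2=q^{2d}.$$

*Domination.* We have
$$\|w\|^2\le\frac{g(1-g)}{1-\theta},\qquad g\le\frac{\|P_Sb\|^2}{1-\theta},\qquad 1-g\le\|e\|_\Sigma^2\le(1+\theta)\|e\|^2.$$
It follows that
$$\|z\|\le\kappa^2\min\{\|P_Sb\|,\|e\|\}. \tag{7}$$

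Write $\bar W^tz=f_t+a_t\beta^0$ with $f_t\in\mathbb R^S$. The part of this vector outside $S$ is $a_te$, so (7) gives $|a_t|\le\kappa^2$. Likewise $P_Sz=a'P_Sb$ with $|a'|\le\kappa^2$. Projecting onto $\mathbb R^S$ gives
$$f_0=P_S(a'b-a_0\beta^0),\qquad f_{t+1}=P_S(Wf_t+a_tW\beta^0-a_{t+1}\beta^0).$$
Each $f_t$ has at most $k$ nonzero entries. The definition of the scores and induction now give $|f_t|\le2\kappa^2m^{(t+1)}$ for $t<d$.

Next,
$$\beta^S+h=g\beta^0+\mathbf Qz=\sum_tQ_tf_t+\Big(g+\sum_tQ_ta_t\Big)\beta^0.$$
The last coefficient vanishes, because the left side lies in $\mathbb R^S$ and $\beta^0$ does not.

By the Chebyshev recurrence, the absolute coefficients of $T_d$ sum to at most $3^{d-1}$. Expanding $(1-\theta\lambda)^{-1}$ as a power series then gives
$$\sum_t|Q_t|\le\frac{1+3^{d-1}}{1-\theta}\le2\cdot3^{d-1}\kappa.$$
Since $|\bar\beta|\le|\beta^S+h|$, the lemma follows. ∎

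*Proof of Theorem 1.* Each column of $W$ has norm at most one. By Cauchy–Schwarz, for any vector $m\ge0$,
$$\sum_j\Big(\max_{|U|\le k}\sum_{i\in U}|W_{ji}|m_i\Big)^2\le k\sum_{i,j}W_{ji}^2m_i^2\le k\|m\|^2.$$
Also $\|m^{(1)}\|\le2\|\beta^0\|\le2\sqrt\kappa$. Therefore $\|m^{(d)}\|\le2d\sqrt\kappa\,k^{(d-1)/2}$.

Every score outside $L$ is at most $\|m^{(d)}\|/\sqrt N$. The vector of Lemma 1 thus satisfies
$$\|\bar\beta-P_L\bar\beta\|_\Sigma\le\sqrt{2k}\cdot4\cdot3^{d-1}\kappa^3\frac{\|m^{(d)}\|}{\sqrt N}\le4d\,3^d\kappa^4\sqrt{k^d/N}.$$
As $P_L\bar\beta$ is supported on $S\cap L$,
$$G(S)-G(S\cap L)\le\|P_L\bar\beta-\beta^S\|_\Sigma^2\le B.$$
If $S$ is affordable, so is $S\cap L$. ∎

In Corollary 1, each of the two terms in $\sqrt B$ is at most $\sqrt\varepsilon/2$. The list has at most $(N+1)^k$ subsets of size at most $k$. ∎

### S2. Tree Designs

Both lower bounds use the following construction. Take a rooted tree with levels $1,\dots,d+1$ in which every internal node has $D$ children. Each node $\omega$ carries its own block $\mathcal A_\omega$ of variables.

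Each child $\nu$ of $\omega$ has a *key* $\mathcal B_\nu\subset\mathcal A_\omega$. The keys in one block have a common density $\rho\in(0,1)$, and any two intersect in a set of density $\rho^2$. The vectors
$$v_\omega=\frac{\mathbf 1_{\mathcal A_\omega}}{\sqrt{|\mathcal A_\omega|}},\qquad w_\nu=\frac{\mathbf 1_{\mathcal B_\nu}-\rho\mathbf 1_{\mathcal A_\omega}}{\sqrt{\rho(1-\rho)|\mathcal A_\omega|}},$$
taken over the whole tree, are then orthonormal.

Such keys exist when $F$ is a power of two, $\rho F$ is an integer, $D=F^{r-1}$, and the block size is a multiple of $F^r$. Identify the block with copies of $\mathbb F^r$, where $\mathbb F$ is the field with $F$ elements. The $D$ linear forms with first coefficient one are pairwise linearly independent. Take as keys the preimages, under these forms, of a fixed set of $\rho F$ field elements.

For $\alpha,\gamma\ge0$ and symmetric matrices $K_\nu$ supported on the leaf blocks, define
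$$\Sigma=I+\sum_{\nu\ne\mathrm{root}}\{\alpha v_\nu v_\nu^T-\gamma(v_\nu w_\nu^T+w_\nu v_\nu^T)\}-\sum_{\nu\text{ leaf}}K_\nu,\qquad \beta^0=v_{\mathrm{root}}. \tag{8}$$
Then $b=\beta^0$ and $\|\beta^0\|_\Sigma=1$. Up to a perturbation of size $\max_\nu\|K_\nu\|$, each eigenvalue of $\Sigma$ is either 1 or an eigenvalue of
$$J=\begin{pmatrix}1&-\gamma\\-\gamma&1+\alpha\end{pmatrix}.$$
The same holds for the matrix $\Sigma_\omega$ obtained by applying (8) to the subtree with root $\omega$. All these matrices will be positive definite.

Fix a set $S$. Let $\pi_\omega$ be its density in $\mathcal A_\omega$. Let $\ell_\omega$ be the maximum of $2\langle v_\omega,\beta\rangle-\beta^T\Sigma_\omega\beta$ over vectors supported on the part of $S$ in the subtree of $\omega$. Thus $G(S)=\ell_{\mathrm{root}}$. At an internal node, $\Sigma_\omega v_\omega=v_\omega$, so $\ell_\omega\le1$. Put
$$u_\nu=\frac{\gamma^2\ell_\nu}{1+\alpha\ell_\nu},\qquad \phi(\pi,u)=\frac{\pi}{1-(1-\pi)u}.$$
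The function $\phi$ maps $[0,1]\times[0,1)$ into $[0,1]$. It is continuous and nondecreasing in each argument.

**Lemma 2.** Let $\omega$ be an internal node, let $\nu$ range over its children, and write $\pi=\pi_\omega$. Then all $u_\nu<1$, and:

(a) $\ell_\omega\le\phi(\pi,\max_\nu u_\nu)$.

(b) If $S\cap\mathcal A_\omega=\mathcal B_\nu$, then $\ell_\omega\ge\phi(\rho,u_\nu)$.

(c) If $\pi\ge\rho$, then $\ell_\omega\le\pi+\sum_\nu\{\phi(\rho,u_\nu)-\rho\}$.

*Proof.* Write $v=v_\omega$. By the Sherman–Morrison formula, adding $\alpha v_\nu v_\nu^T$ to $\Sigma_\nu$ changes $\ell_\nu$ to $\ell_\nu/(1+\alpha\ell_\nu)$. Maximizing first over the subtrees of the children gives
$$\ell_\omega=\max_{f\in\mathbb R^{S\cap\mathcal A_\omega}}\{2\langle v,f\rangle-f^TRf\},\qquad R=I-\sum_\nu u_\nu w_\nu w_\nu^T. \tag{9}$$
The matrix $R$, indexed by $\mathcal A_\omega$, is a Schur complement in a principal submatrix of $\Sigma_\omega$. It is thus positive definite, and $u_\nu<1$.

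(a) The case $\pi=0$ is trivial. Otherwise put $u=\max_\nu u_\nu$ and $t=\langle v,f\rangle$. Bessel's inequality and $\|f\|^2\ge t^2/\pi$ give
$$f^TRf\ge\|f\|^2-u(\|f\|^2-t^2)\ge\{(1-u)/\pi+u\}t^2.$$
Substitute this in (9) and maximize over $t$.

(b) The normalized indicator of $\mathcal B_\nu$ equals $\sqrt\rho\,v+\sqrt{1-\rho}\,w_\nu$. Maximize (9) over its multiples.

(c) For any $\lambda$, the vector $z=\lambda v+(1-\lambda)P_Sv$ agrees with $v$ on $S$. Therefore
$$\ell_\omega\le z^TR^{-1}z=\pi+\lambda^2(1-\pi)+(1-\lambda)^2\sum_\nu\frac{u_\nu}{1-u_\nu}\langle w_\nu,P_Sv\rangle^2.$$
Summing only the positive, or only the negative, entries of $w_\nu$ shows that $\langle w_\nu,P_Sv\rangle^2\le\rho(1-\rho)$. Put $X_\nu=\rho u_\nu/(1-u_\nu)$ and $X=\sum_\nu X_\nu$. Choose $\lambda=X/(1+X)$ and use $1-\pi\le1-\rho$. Then
$$\ell_\omega-\pi\le\frac{(1-\rho)X}{1+X}\le\sum_\nu\frac{(1-\rho)X_\nu}{1+X_\nu}=\sum_\nu\{\phi(\rho,u_\nu)-\rho\}.\qquad∎$$

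### S3. Proof of Theorems 2 and 3

In (8), take $\alpha=0$, $\gamma=\theta$ and $K_\nu=0$. Then $\Sigma$ has unit diagonal and eigenvalues in $\{1-\theta,1,1+\theta\}$. At a leaf, $\ell_\nu=\pi_\nu$.

Define $H(\pi_1,\dots,\pi_{d+1})=h_1$ by the recursion
$$h_{d+1}=\pi_{d+1},\qquad h_t=\phi(\pi_t,\theta^2h_{t+1}).$$
This function is continuous and nondecreasing in each argument.

Let $\lambda=\tanh\chi=\sqrt{1-\theta^2}$ and $z_t=(1-\theta^2h_t)/\lambda$. When $\pi_t=1/2$, the recursion becomes
$$z_t=\frac{z_{t+1}+\lambda}{1+\lambda z_{t+1}},$$
which is the addition formula for both $\tanh$ and $\coth$.

Take $\pi_2=\dots=\pi_d=1/2$. If $\pi_{d+1}=1$, then $z_{d+1}=\tanh\chi$ and $z_2=\tanh(d\chi)$. If $\pi_{d+1}=0$, then $z_{d+1}=\coth\chi$ and $z_2=\coth(d\chi)$. For $\pi_1=\lambda/(1+\lambda)$ we have $h_1=1/(1+z_2)$. The two resulting values of $H$ differ by
$$\frac1{1+\tanh(d\chi)}-\frac1{1+\coth(d\chi)}=\frac{1-\tanh(d\chi)}{1+\tanh(d\chi)}=q^{2d}.$$
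By continuity, there are a dyadic rational $\rho_1\in(0,1)$ and a small $\delta>0$ such that
$$H(\rho_1,\tfrac12,\dots,\tfrac12,1)-H(\rho_1+\delta,\tfrac12+\delta,\dots,\tfrac12+\delta,\delta)\ge q^{2d}-\eta. \tag{10}$$

Use keys of density $\rho_1$ in the root block and of density $1/2$ elsewhere. Fix a power of two $F$ such that $\rho_1F$ is an integer. Give every block size $p_0$, the largest power of $F$ with $(d+1)p_0\le k$, and let $D=p_0/F$. Then $\delta p_0D^d\ge ak^{d+1}$ for a constant $a>0$ that does not depend on $k$.

Let $|L|\le ak^{d+1}$. One of the $D^d$ leaf blocks contains at most $\delta p_0$ members of $L$. Let $S^*$ be the union of this block and the $d$ keys along the path leading to it. Assign cost 1 on $S^*$ and cost $\Lambda=\lceil(d+1)/\delta\rceil$ elsewhere, and set $C=|S^*|$. This system has order $k$, since $C\le(d+1)p_0\le k$.

By Lemma 2(b), $G(S^*)$ is at least the first term in (10). An affordable $S\subseteq L$ has at most $C/\Lambda\le\delta p_0$ members outside $S^*$. Its density is therefore at most $\rho_1+\delta$ at the root, at most $1/2+\delta$ at the other internal nodes, and at most $\delta$ at every leaf. By Lemma 2(a), $G(S)$ is at most the second term in (10). This proves Theorem 2. ∎

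The limit in Theorem 3 follows from Theorems 1 and 2. For $q^{2d}<\varepsilon<q^{2d-2}$, Theorem 1 shows that $N=O(k^d)$ suffices. If $d\ge2$, Theorem 2 with $d-1$ in place of $d$ shows that this order is necessary. If $d=1$, take $p=k$, $\Sigma=I$ and equal coefficients, with all variables affordable together. This forces $N\ge(1-\varepsilon)k$. ∎

### S4. Proof of Theorem 4

*The hard problem.* We use a form of the PCP theorem from Feige (1998, Proposition 2.1.2). For some $\eta_0>0$, satisfiability reduces in polynomial time to 3CNF formulas in which every variable occurs in five clauses, with the following guarantee. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, at most a fraction $1-\eta_0$ of the clauses can be satisfied.

Form a graph on the literal occurrences by joining those that share a clause or contradict each other. Its degrees are at most six. Its largest independent set has density $1/3$ in the first case and at most $(1-\eta_0)/3$ in the second.

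Taking disjoint copies and padding with isolated vertices gives a rational $\zeta\in(0,1/6)$ and a polynomial $P$ with the following property. From a formula of length at most $l$ and any integer $p'\ge P(l)$, we can efficiently build a graph on exactly $p'$ vertices with degrees at most six. Its largest independent set has density at least $1/3$ if the formula is satisfiable, and at most $1/3-2\zeta$ otherwise.

*The design.* By increasing $s$ slightly, we may assume that it is a dyadic rational. Use keys of density $\rho$ throughout, with
$$\rho=\frac{1-s}2,\qquad \alpha=\frac s\rho,\qquad \gamma^2=\frac\alpha{1-\rho}.$$
The matrix $J$ has trace $1/\rho$ and determinant $\rho/(1-\rho)$. Thus
$$\frac{(\operatorname{tr}J)^2}{\det J}=\frac{4(1+s)}{(1-s)^3}<\frac{(\kappa+1)^2}{\kappa},$$
and the condition number of $J$ is less than $\kappa$. The number 1 lies between its eigenvalues. Fix a rational $\mu\in(0,\zeta/98]$ so small that perturbations of size $7\mu$ keep these eigenvalues positive with ratio at most $\kappa$. Put $\delta=\mu\zeta/9$. Neither constant depends on $d$.

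Fix a power of two $F$ such that $\rho F$ is an integer. Let $D=F^{r-1}$ be the least power of $F$ that exceeds both $P(l)$ and a large constant. Blocks at level $t$ have size $p_t=F^{r+d}s^{t-1}$, which is a multiple of $F^r$.

Given $D^d$ formulas of length at most $l$, place their graphs on the leaf blocks, with adjacency matrices $\Gamma_\nu$. On each leaf block set
$$K_\nu=\mu\{v_\nu v_\nu^T-\Gamma_\nu-(1/3-\zeta)I\},$$
so that $\|K_\nu\|\le7\mu<1/2$. Let
$$k=\rho(p_1+\dots+p_d)+\lceil p_{d+1}/3\rceil.$$

For a parent $\omega$ at level $t$,
$$\gamma w_\nu v_\nu^T=\frac{(\mathbf 1_{\mathcal B_\nu}-\rho\mathbf 1_{\mathcal A_\omega})\mathbf 1_{\mathcal A_\nu}^T}{\rho(1-\rho)p_t},$$
so $\Sigma$ is rational. Rescaling $\beta^0$ to an indicator vector makes it rational and leaves the fractional loss unchanged. For fixed $d$, the instance can be built in time polynomial in $l$.

We have $\rho D\le k\le(d+1)F^{d+1}D$ and $p_{d+1}\ge D$. Hence $k$ is large, and we may choose $a_d>0$, independent of $l$, with $a_dk^{d+1}\le\delta p_{d+1}D^d$.

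*Leaves.* Suppose that $U=S\cap\mathcal A_\nu$ is nonempty, has density $\pi$, and spans $e(U)$ edges. Apply the identity $(1-t)^{-1}=1+t+t^2/(1-t)$ to the principal submatrix of $K_\nu$ on $U$. This gives
$$\ell_\nu=\pi\Big\{1+\mu\Big(\pi-\frac{2e(U)}{|U|}-\frac13+\zeta\Big)+r_U\Big\},\qquad 0\le r_U\le98\mu^2.$$
Deleting one endpoint of each edge leaves an independent set of size at least $|U|-e(U)$. For an unsatisfiable formula, it follows that $\pi-2e(U)/|U|\le1/3-2\zeta$. We obtain three facts.

1. If the formula at $\nu$ is unsatisfiable, then $\ell_\nu\le\pi$.
2. If $U$ is independent and $\pi\ge1/3$, then $\ell_\nu\ge\pi+3\delta$.
3. In all cases $\ell_\nu\le2\pi$, since $\|K_\nu\|\le1/2$.

*Internal nodes.* Our choice of parameters gives
$$\phi(\rho,u_\nu)=\rho+s\ell_\nu. \tag{11}$$
We claim that, if every child of $\omega$ has $\ell_\nu\le1$, then
$$\ell_\omega\le\pi_\omega+s\sum_\nu\ell_\nu. \tag{12}$$
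For $\pi_\omega\ge\rho$, this is Lemma 2(c). Suppose that $\pi_\omega<\rho$, and let $u=\max_\nu u_\nu$. Then $u\le\gamma^2/(1+\alpha)=s/(1-\rho)^2$, and so
$$\{1-(1-\rho)u\}^2\le1-\{2(1-\rho)-s\}u=1-u.$$
It follows that
$$\frac{\partial\phi}{\partial\pi}(\pi,u)=\frac{1-u}{\{1-(1-\pi)u\}^2}\ge1\qquad(0\le\pi\le\rho).$$
Lemma 2(a) and (11) now give $\ell_\omega-\pi_\omega\le\phi(\rho,u)-\rho=s\max_\nu\ell_\nu$. This proves (12).

*Discarding one formula.* Suppose that the algorithm in the theorem exists, and run it on this instance. Some leaf $\nu$ has at most $\delta p_{d+1}$ variables in the returned list $L$. We claim that its formula cannot be the only satisfiable one.

Suppose that it is. Select the keys along the path to $\nu$, together with an independent set of size $\lceil p_{d+1}/3\rceil$ in $\mathcal A_\nu$. This set $S^*$ has $k$ elements. Fact 2, Lemma 2(b) and (11) give
$$G(S^*)\ge k/p_1+3\delta s^d.$$
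Now let $S\subseteq L$ with $|S|\le k$. By Fact 3, $\ell_\nu\le\pi_\nu+\delta\le1$. Fact 1 applies at every other leaf. Iterating (12) and using $p_{t+1}=sp_t$ gives
$$G(S)\le |S|/p_1+\delta s^d.$$
The list thus loses at least $2\delta s^d$, contrary to its guarantee.

We can therefore discard one of any $D^d$ formulas in polynomial time without changing whether the collection has a satisfiable member.

*Deciding satisfiability.* Start with a collection containing one formula of length $l$. For each of its variables in turn, replace every formula in the collection by its two restrictions. Then discard formulas one at a time, working on $D^d$ of them at once, until fewer than $D^d$ remain. After at most $l$ rounds, the formulas have no variables and can be evaluated. This takes $O(lD^d)$ calls to the algorithm, so P = NP. ∎

### S5. Proof of Theorem 5

Let $\Delta$ be the largest entrywise error of $(\mathbf X^T\mathbf X/n,\mathbf X^TY/n)$ as an estimate of $(\Sigma,b)$. The products $x_ix_j$ and $x_jy$ have sub-exponential norm at most $\sigma_0^2$. Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) and a union bound give
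$$\Delta\le A'\sigma_0^2\sqrt{\log(2p/\eta)/n}$$
with probability at least $1-\eta$, for an absolute constant $A'$. The pair $(\Sigma,b)$ satisfies (3), so $(\tilde\Sigma,\tilde b)$ is within $2\Delta$ of it in every entry.

Define $\tilde G$ by (2) using $(\tilde\Sigma,\tilde b)$. Constraint (3) implies $\tilde b^T\tilde\Sigma^{-1}\tilde b\le1$, so Theorem 1 applies to $\tilde G$ by homogeneity.

For either pair, the maximizer in (2) on a set of size at most $k$ has Euclidean norm at most $\sqrt\kappa$. Its $\ell_1$ norm is then at most $\sqrt{k\kappa}$. At such a vector the two objectives differ by at most $2\Delta(2\sqrt{k\kappa}+k\kappa)\le6k\kappa\Delta$. For an optimal affordable set $S^*$, we conclude that
$$2\langle b,\hat\beta\rangle-\|\hat\beta\|_\Sigma^2\ge\tilde G(S^*\cap L)-6k\kappa\Delta\ge\tilde G(S^*)-B-6k\kappa\Delta\ge G(S^*)-B-12k\kappa\Delta.$$
This is the stated bound. ∎

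### S6. Proof of Proposition 1

Let $Z$ be standard normal and independent of $(x,y)$. For any $\beta$, put $a=\langle b,\beta\rangle$ and $t^2=\|\beta\|_\Sigma^2-a^2$. Then $(y,x^T\beta)$ has the same law as $(y,a\,x^T\beta^0+tZ)$. Define the nonincreasing function
$$\Psi(g)=\inf\{\mathrm E\,\psi(y,a\,x^T\beta^0+tZ):\ a^2\le g(a^2+t^2)\}.$$
By Cauchy–Schwarz, every $\beta\in\mathbb R^S$ satisfies this constraint with $g=G(S)$. The expectation is convex and even in $t$, so it is nondecreasing in $|t|$. For each admissible $a$, a multiple of $\beta^S$ attains the smallest admissible $|t|$. The two infima are therefore equal. ∎

## References

Atamtürk, A., and Gómez, A. (2020), "Safe Screening Rules for $\ell_0$-Regression," arXiv:2004.08773.

Das, A., and Kempe, D. (2011), "Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection," arXiv:1102.3975.

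Demko, S., Moss, W. F., and Smith, P. W. (1984), "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Feige, U. (1998), "A Threshold of ln n for Approximating Set Cover," *Journal of the ACM*, 45, 634–652.

Foster, D., Karloff, H., and Thaler, J. (2015), "Variable Selection Is Hard," in *Conference on Learning Theory*.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H., and Li, Y. (2019), "Covariance-Insured Screening," *Computational Statistics & Data Analysis*, 132, 100–114.

Hu, H., Grubb, A., Bagnell, J. A., and Hebert, M. (2016), "Efficient Feature Group Sequencing for Anytime Linear Prediction," in *Uncertainty in Artificial Intelligence*.

Hyun, H. J., and Wang, X. (in press), "Fast Cost-Constrained High Dimensional Regression," *Statistica Sinica*, DOI: 10.5705/ss.202024.0331.

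Jin, J., Zhang, C.-H., and Zhang, Q. (2014), "Optimality of Graphlet Screening in High Dimensional Variable Selection," *Journal of Machine Learning Research*, 15, 2723–2772.

Ke, Z. T., Jin, J., and Fan, J. (2014), "Covariate Assisted Screening and Estimation," *The Annals of Statistics*, 42, 2202–2242.

Li, K.-C., and Duan, N. (1989), "Regression Analysis Under Link Violation," *The Annals of Statistics*, 17, 1009–1052.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026), "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

Lokshtanov, D., Panolan, F., Ramanujan, M. S., and Saurabh, S. (2017), "Lossy Kernelization," in *ACM Symposium on Theory of Computing*, pp. 224–237.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Boston: Kluwer.

Selman, A. L. (1979), "P-Selective Sets, Tally Languages, and the Behavior of Polynomial Time Reducibilities on NP," *Mathematical Systems Theory*, 13, 55–65.

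Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Yu, G., Fu, H., and Liu, Y. (2022), "High-Dimensional Cost-constrained Regression Via Nonconvex Optimization," *Technometrics*, 64, 52–64.
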